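# Self-Financing Exploration: The Minimax Price of Conservatism in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative bandit algorithm must keep its average reward within a margin $\epsilon$ of a baseline at all times. Existing analyses pay for exploration out of this margin, so that an unconstrained regret $\sqrt{Cn}$ becomes $\sqrt{Cn}+C/\epsilon$. We show that most of the additional term can often be avoided, because small improvements can pay for larger ones. First, we characterize the minimax conservative regret of every stochastic bandit class, up to logarithmic factors and an additive $\widetilde O(\sqrt n)$, by the time that improvements of each size take to repay their cost. We then determine this regret for several standard problems. In linear bandits on ellipsoids, cubes and $\ell_p$ balls with $p\ge2$, the price of safety is $d/\epsilon$ rather than $d^2/\epsilon$. In $K$-armed bandits with finitely many contexts or with Hölder rewards, it is $K/\epsilon$, whatever the size or dimension of the context space. These rates remain optimal when the constraint is verified only at checkpoints. On a cone, by contrast, the price is $d^2/\epsilon$, and checking only at the horizon can lower the regret polynomially.

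## 1 Introduction

A learning algorithm that replaces a policy already in use is usually expected not to do much worse than that policy, even while it learns. Wu et al. (2016) formalized this requirement in multi-armed bandits: the cumulative reward must always exceed a fraction $1-\alpha$ of that of a baseline with mean $\mu_b$. Writing $\epsilon=\alpha\mu_b$, they showed that the constraint adds $\widetilde\Theta(K/\epsilon)$ to the minimax regret. We call this additional term the *price of safety*. Kazerouni et al. (2017) obtained the price $\widetilde O(d^2/\epsilon)$ for linear bandits on a fixed action set. Later work treated sample-path constraints (Du, Wang, and Huang 2021) and nonlinear rewards (Deb, Ghavamzadeh, and Banerjee 2024). Yang et al. (2022) gave general reductions, for both upper and lower bounds, that associate the price $C/\epsilon$ with an unconstrained rate $\sqrt{Cn}$.

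Our starting point is the work of Garcelon et al. (2020). They certify safety directly from the collected rewards, through a martingale bound that does not depend on the dimension. They also play intermediate actions, which build budget and explore at the same time. Both changes help considerably in their experiments, but neither improves the order of their regret bound. This raises a basic question: can exploration finance itself to the point of changing the minimax rate?

In this paper, we show that it can, and we identify the quantity that determines by how much. For every model class, the price of safety is governed by the *payback period* of improvements over the baseline (Thm. 1). The payback period is short whenever the problem has small versions whose gain and regret shrink in proportion (Thm. 2). This yields the following prices, all tight up to logarithmic factors (Thms. 3–5).

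| Problem | Unconstrained regret | Price from earlier methods | Minimax price |
|---|---|---|---|
| Linear, $\ell_p$ ball, $2\le p\le\infty$ | $d\sqrt n$ | $d^2/\epsilon$ | $d/\epsilon$ |
| $S$ i.i.d. contexts | $\sqrt{SKn}$ | $SK/\epsilon$ | $K/\epsilon$ |
| $\beta$-Hölder rewards on $[0,1]^D$ | $n(K/n)^{\beta/(2\beta+D)}$ | $K/\epsilon^{1+D/\beta}$ | $K/\epsilon$ |

The last two entries of the third column are what the budget argument of Section 2 gives. We also obtain a price independent of the number of states in episodic MDPs whose baseline covers an optimal policy. Finally, we show that the checkpoints introduced by Garcelon et al. do not change the rates in the table, but can have a polynomial effect on other action sets (Thm. 6).

Several ingredients have precedents. Exponentially growing exploration is used under Bayesian incentive constraints by Sellke and Slivkins (2023) and, on the Euclidean ball, by Schiffer and Sellke (2025). Feng, Ma, and Zhu (2025) test and discard candidates against a reward threshold in satisficing bandits. Our random slices resemble random coordinate descent (Nesterov 2012), and our allocation of trials is Levin's work-investment strategy (see Goldreich 2017).

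## 2 Conservative Contextual Bandits

The agent faces an unknown model from a known class for $n$ rounds. In round $t$ it observes a context $c_t$, selects an action $a_t$, and receives a reward $r_t$ with mean $\mu(c_t,a_t)$, possibly with side observations.

**Assumption 1.** Contexts are i.i.d. from a distribution that may depend on the model. Given $(c_t,a_t)$, the feedback is independent of the past and its law does not depend on $t$. Means lie in $[0,1]$, the noise is 1-subgaussian, and each context has an optimal action.

**Assumption 2.** The baseline policy $b$ and its mean $\mu_b(c)=\mu(c,b(c))$ are known.

Define the *advantage* $x(c,a)=\mu(c,a)-\mu_b(c)$, the gaps $\Delta(c)=\max_a x(c,a)$ and $\Delta=\mathbb E\Delta(c)$, and
$$X_t=\sum_{i\le t}x(c_i,a_i),\qquad Y_t=\sum_{i\le t}\big(r_i-\mu_b(c_i)\big),\qquad R(t)=\sum_{i\le t}\Delta(c_i)-X_t .$$
The regret $R(t)$ is nondecreasing, and $X_t\ge -R(t)$. For $\epsilon\in(0,1]$, the *conservative constraint* requires a nonnegative *budget*:
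$$X_t+\epsilon t\ge0\qquad\text{for all }t\le n.\tag{1}$$
If $\mu_b$ is constant and $\epsilon=\alpha\mu_b$, this is exactly the usual constraint. In general, (1) with $\epsilon=\alpha\inf_c\mu_b(c)$ implies it.

Let $R^\star_\epsilon(\delta)$ be the infimum of all $R$ such that some algorithm, on every model, satisfies both (1) and $R(n)\le R$ with probability at least $1-\delta$. Define $R^{\rm free}(\delta)$ in the same way without (1). The symbols $O$ and $\Omega$ hide universal constants. A tilde also hides powers of logarithms of $n$, $1/\epsilon$, $1/\delta$ and the size parameters.

**Conservative Exploration.** The standard approach alternates between the baseline and an unconstrained learner. A learner with regret $f(t)$ may need a budget of $\max_t\{f(t)-(\Delta+\epsilon)t\}$. Each baseline round supplies $\epsilon$ of this budget and costs $\Delta$ in regret. For $f(t)=\sqrt{Ct}$, the resulting price is of order $C/\epsilon$ whenever $\Delta\ge\epsilon$.

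**Limitations.** This argument charges the whole cost of learning to the smallest available income, $\epsilon$. An agent that first finds a modest advantage $v\gg\epsilon$ can collect the rest of its budget $v/\epsilon$ times faster. It may therefore be worth looking deliberately for cheap improvements that are far from optimal.

## 3 Self-Financing Conservative Exploration

In this section we present Reinvest (Alg. 1) and its guarantees. All proofs are in Appendix A.

### 3.1 Reinvest

**Definition 1.** A *$(v,g)$-investment with payback period $\tau$* is a learner that may quit at any time and that, on every model, satisfies both of the following with probability at least $1-\delta$:

1. $X_t\ge v(t-\tau)$ in every round $t\le n$ that it plays;
2. if $\Delta\ge g$, it does not quit.

An investment thus risks at most $v\tau$ and then yields $v$ per round. It need not be conservative or have small regret. Let $\tau_\delta(v,g)$ be the smallest achievable positive integer $\tau$. Playing the baseline shows that $\tau_\delta(v,g)\le n$. The *payback complexity* of the class is
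$$P_\epsilon(\delta)=\sup\big\{g\,\tau_\delta(v,g):\ \epsilon\le v\le g/8,\ g\le1\big\},$$
with $\sup\emptyset=0$.

Reinvest guesses the gap $g$ and then repeatedly uses the proceeds of one investment to fund another with twice the yield.

> **Algorithm 1: Reinvest**
>
> **Input:** $\epsilon$; an unconstrained learner with regret bound $R_0$; a number $P$; $(v,g)$-investments with payback periods $\lfloor P/g\rfloor$.
>
> 1. For $g=1,\frac12,\frac14,\dots$ while $g\ge8\epsilon$:
>    - Set $\tau=\lfloor P/g\rfloor$ and play the baseline for $\tau$ rounds.
>    - For $v=\epsilon,2\epsilon,4\epsilon,\dots$ while $v\le g/8$, run a fresh $(v,g)$-investment. Run it for $2\tau$ rounds if $v\le g/16$, and for $\lceil R_0/v\rceil$ rounds otherwise. If it quits, move to the next $g$.
>    - If no investment for this $g$ has quit, go to step 3.
> 2. Play the baseline for $\lceil R_0/\epsilon\rceil$ rounds.
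> 3. Run the unconstrained learner until round $n$.

### 3.2 Theoretical Analysis

Let $J=\lceil\log_2(2/\epsilon)\rceil$. Our first result shows that reinvestment is nearly optimal for every class.

**Theorem 1.** *Under Assumptions 1 and 2, for $\delta\in(0,1/2)$ and $\delta'=\delta/(3J^2)$,*
$$R^\star_\epsilon(\delta)=O\big(R^{\rm free}(\delta')+J\,P_\epsilon(\delta')+\log(1/\delta')\big),$$
*and this bound is attained by Reinvest. Conversely,*
$$R^{\rm free}(\delta)+P_\epsilon(2\delta)=O\big(R^\star_\epsilon(\delta)+\sqrt{n\log(4n/\delta)}\big).$$

To bound $P_\epsilon$, we build investments from scaled-down versions of the problem.

**Definition 2.** Let $C\ge1$, $s_0\in(0,1]$ and $\zeta\ge0$. A class is *$(C,s_0,\zeta)$-divisible at level $\delta$* if for every scale $s\in[s_0,1]$ there are a number $0<\rho\le\min\{1,s^2C\}$ and a learner, called a *pilot*, with the following property. The pilot draws a random seed and maintains an observable statistic $\widehat X_t$. On every model there is a function $G\in[0,\rho]$ of the seed such that $\mathbb EG\ge s(\Delta-\zeta)$ and, given the seed, with probability at least $1-\delta$,
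$$\max\big\{|X_t-tG|,\ |\widehat X_t-tG|\big\}\le s\sqrt{Ct}+s^2C/\rho\qquad\text{for all }t\le n.\tag{2}$$

Here $G$ is the gain available to the pilot and $\zeta$ is an approximation error. Only the mean of $G$ is bounded below, so most pilots may be useless.

**Theorem 2.** *If the class is $(C,s_0,\zeta)$-divisible at level $\delta/(2n)$, then, with $L=\log(4/\delta)$,*
$$P_\epsilon(\delta)=O\Big(J\sqrt{CnL}+n\zeta+J^2L\,\frac{s_0C}{\epsilon}\Big).$$

The usual price $C/\epsilon$ is therefore multiplied by the smallest available scale $s_0$.

In the *linear class*, there are no contexts, the action set $\mathcal A\subset\mathbb R^d$ is compact, and $\mu(a)=\mu_b+\langle\theta,a-b\rangle\in[0,1]$. This is the standard linear model with an optional intercept. We call $(\mathcal A,b)$ *$\gamma$-sliceable* if for each $k\in\{1,\dots,d\}$ there is a random affine subspace $E\ni b$, of dimension at most $k+1$, such that for all $\theta$,
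$$\mathbb E\max_{a\in\mathcal A\cap E}\langle\theta,a-b\rangle\ \ge\ \frac{k}{\gamma d}\max_{a\in\mathcal A}\langle\theta,a-b\rangle .$$
This property is invariant under invertible affine maps.

**Theorem 3.** *If $(\mathcal A,b)$ is $\gamma$-sliceable, then*
$$R^\star_\epsilon=\widetilde O\big(\gamma d\sqrt n+\gamma d/\epsilon\big).$$
*For every baseline $b\in\mathcal A$, one may take:*

- *$\gamma=3$ if $\mathcal A$ is an $\ell_p$ ball with $1\le p\le\infty$, and hence if it is an ellipsoid or a box;*
- *$\gamma=3\kappa$ if $\mathcal A$ is the unit ball of a norm for which $\frac12\|\cdot\|^2$ is 1-strongly convex and $\kappa$-smooth with respect to $\|\cdot\|_2$.*

We next consider $K+1$ arms, with $K\ge1$, an arbitrary baseline policy and an unknown context distribution. In the *finite class* there are $S$ contexts. In the *Hölder class*, contexts lie in $[0,1]^D$ and $|\mu(c,a)-\mu(c',a)|\le\|c-c'\|_\infty^\beta$, where $\beta\in(0,1]$. For this class we assume $n\ge K$.

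**Theorem 4.** *The finite and Hölder classes satisfy, respectively,*
$$R^\star_\epsilon=\widetilde O\Big(\sqrt{SKn}+\frac K\epsilon\Big)\qquad\text{and}\qquad R^\star_\epsilon=\widetilde O\Big(n(K/n)^{\frac{\beta}{2\beta+D}}+\frac K\epsilon\Big).$$

The construction extends to episodic MDPs with $S$ states, $K$ actions, horizon $H$, a fixed initial state, and nonnegative rewards that total at most 1. A round is now an episode, and an action is a randomized policy.

**Corollary 1.** *Suppose that the baseline's value function is known. Suppose also that, at every step, the state distribution of some optimal policy is at most $\Lambda$ times that of the baseline. Then*
$$R^\star_\epsilon=\widetilde O\big(\Lambda H^{3/2}\sqrt{SKn}+\Lambda H^2K/\epsilon\big).$$

In this normalization, the bound of Yang et al. (2022), which needs no coverage, is $\widetilde O(\sqrt{HSKn}+HSK/\epsilon)$. We do not claim that our dependence on $\Lambda$ and $H$ is tight.

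**Discussion on pilots.** A common way to limit risk is to run the full learner on a fraction $s$ of the rounds. Its gain is then $s\Delta t$ and its regret is $\sqrt{Cst}$, so the required budget is of order $C/\Delta$ for every $s$. A pilot instead learns a fraction $s$ of the *parameters*. Its regret is $s\sqrt{Ct}$, and the required budget falls to $sC/\Delta$. The baseline has to pay only for the smallest scale, since each scale pays for the next.

**Discussion on the rates.** On an $\ell_p$ ball, Thm. 3 gives regret $\widetilde O(d\sqrt n)$ at every horizon as soon as $\epsilon\ge1/d$. Earlier bounds need a constant $\epsilon$ for this conclusion. For example, at $\epsilon=1/d$ and $n=d^3$ they are linear in $n$, whereas ours is $\widetilde O(n^{5/6})$. Similarly, with $S$ contexts, safety costs only logarithmic factors when $\epsilon\ge1/S$.

Thus, once the action set and the baseline are fixed, the price cannot be inferred from the unconstrained rate. The $d^2/\epsilon$ lower bound stated by Yang et al. (2022) must be read as a worst case over action sets. We prove it directly in that form in Thm. 6.

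## 4 Checkpoint-based Conservative Exploration

Following Garcelon et al. (2020), suppose that (1) is required only at multiples of some $T\le n$. Let $R^\star_{\epsilon,T}\le R^\star_\epsilon$ be the corresponding minimax regret. The next result shows that our upper bounds are tight even under this weaker constraint. Throughout this section, $\mu_b\equiv1/2$ and $\delta\le1/40$.

**Theorem 5.** *For every $1\le T\le n$, we have $R^\star_{\epsilon,T}=\Omega(\min\{n,F\})$, where:*

- *$F=d\sqrt n+d/\epsilon$ on the $\ell_p$ ball with $2\le p\le\infty$ and baseline $d^{-1/p}(1,\dots,1)$;*
- *$F=\sqrt{SKn}+K/\epsilon$ for the finite class;*
- *$F=n(K/n)^{\beta/(2\beta+D)}+K/\epsilon$ for the Hölder class.*

*In the last two cases the baseline is a fixed arm. Hence $R^\star_{\epsilon,T}=\widetilde\Theta(\min\{n,F\})$ in all three cases.*

By symmetry, the first case covers every boundary point of an ellipsoid and every vertex of a box. The situation is different at the apex $b=0$ of the cone
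$$\mathcal A=\{(z,w)\in\mathbb R\times\mathbb R^d:\ \|w\|_2\le z\le1\}.$$

**Theorem 6.** *For the linear class on this cone, with $n\ge2$ and $\epsilon$ below a universal constant,*
$$R^\star_{\epsilon,1}=\Omega\big(\min\{n,d^2/\epsilon\}\big),\qquad R^\star_{\epsilon,n}=\widetilde O\big(d\sqrt n+\sqrt{dn/\epsilon}\big).$$

At $\epsilon=1/d$ and $n=d^3$, checking every round forces linear regret, while checking only the last round allows $\widetilde O(n^{5/6})$. In the hard instances, an action beats the baseline only if it has constant correlation with the unknown direction, so partial knowledge earns nothing. A distant checkpoint lets the agent verify that an improvement exists, go into debt to find it, and repay in time. Kong, Valiant, and Brunskill (2020) observed in another setting that estimating the optimal value can be easier than learning an optimal policy.

## 5 Conclusion

We characterized the price of conservative exploration by the payback period of improvements. In several standard problems, this price is the cost of learning one small piece of the model. Our algorithms use i.i.d. contexts, a known horizon and known baseline means, and we have not optimized their logarithmic factors or running time. A geometric formula for $P_\epsilon$ on arbitrary action sets remains open, as does the exact dependence on $T$ for the cone.

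## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Upper bound.** Run Alg. 1 with $P=P_\epsilon(\delta')$ and any $R_0>R^{\rm free}(\delta')$. It starts at most $J^2$ investments and one unconstrained learner. Each uses fresh data and so fails with conditional probability at most $\delta'$. Suppose that none fails.

We first verify (1). The opening baseline rounds of phase $g$ raise the budget to at least $\epsilon\tau$. If a $(v,g)$-investment starts with budget at least $v\tau$, then after $t$ of its rounds the budget is at least
$$v\tau+v(t-\tau)=vt\ge0 .$$
After $2\tau$ rounds it is at least $2v\tau$, which is what the next investment needs. After the last investment of a completed phase, or after step 2, it is at least $R_0$. The cumulative advantage of the unconstrained learner is never below $-R_0$. Hence (1) holds.

We next bound the time $t_0\le n$ spent before step 3. Put $\Gamma=2JP+16R_0$. Phase $g$ lasts at most $(2J-1)\tau+16R_0/g+1\le\Gamma/g$ rounds.

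- If $\Delta\ge16\epsilon$, there is a phase with $g\in(\Delta/2,\Delta]$, and no investment quits in it. So $t_0\le\bar t:=4\Gamma/\Delta$.
- If $\Delta<16\epsilon$, summing over all phases and step 2 gives $t_0\le\bar t:=\Gamma/(4\epsilon)+R_0/\epsilon+1$.

By Chernoff's bound, $\sum_{i\le\bar t}\Delta(c_i)\le2\Delta\bar t+\log(1/\delta')$ with probability at least $1-\delta'$. Using (1) at time $t_0$,
$$R(t_0)\le(2\Delta+\epsilon)\bar t+\log(1/\delta')=O\big(\Gamma+\log(1/\delta')\big).$$
Step 3 adds at most $R_0$. The total failure probability is at most $(J^2+2)\delta'\le\delta$.

**Lower bound.** Clearly $R^{\rm free}(\delta)\le R^\star_\epsilon(\delta)$. Take a conservative algorithm with regret bound $R$ at level $\delta$, and let $L=\log(4n/\delta)$. With probability at least $1-2\delta$, its guarantees hold and, for all $t\le n$,
$$|Y_t-X_t|\le\sqrt{2tL},\qquad\Big|\sum_{i\le t}\Delta(c_i)-t\Delta\Big|\le\sqrt{2tL}.$$
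Fix $\epsilon\le v\le g/8$ and set $m=\lceil16R/g+512L/g^2\rceil$. For $t\ge m$, both $R$ and $\sqrt{2tL}$ are at most $gt/16$.

We claim that $\tau_{2\delta}(v,g)\le2m$. This is trivial if $2m\ge n$. Otherwise, run the algorithm and quit after round $m$ if $Y_m<gm/2$. On the event above:

- For $t\le m$, we have $X_t\ge-\epsilon t\ge v(t-2m)$.
- If $\Delta\ge g$, then $Y_m\ge m\Delta-3gm/16>gm/2$, so the learner does not quit.
- If it does not quit, then $gm/2\le Y_m\le m\Delta+gm/8$, so $\Delta\ge3g/8$. For $t\ge m$ this gives $X_t\ge t\Delta-gt/8\ge vt$.

This proves the claim. Therefore
$$g\,\tau_{2\delta}(v,g)\le32R+2+\min\{gn,1024L/g\}\le32R+2+32\sqrt{nL}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Fix $\epsilon\le v\le g/8$. If $g<2\zeta$, then $g\,\tau_\delta(v,g)\le2n\zeta$. So assume $g\ge2\zeta$, and use pilots at scale $s=\max\{s_0,8v/g\}\le1$.

A *level* is a number $u\in\{2v,4v,8v,\dots\}$ with $u\le\rho$. There are at most $J$ levels. Put $B_u=s^2C/u\ge1$. A *trial at level $u$* runs a fresh pilot and drops it after the first round $t$ in which $\widehat X_t<\frac78ut-3B_u$.

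**Lemma 1.** *If the pilot satisfies (2), then $X_t\ge vt-11B_u$ in every round of the trial. If also $G\ge u$, it is never dropped.*

*Proof.* We have $s\sqrt{Ct}\le ut/8+2B_u$ and $s^2C/\rho\le B_u$. So the right side of (2) is at most $ut/8+3B_u$, which proves the second claim. If $t=0$, or if the pilot survives round $t$, then
$$X_t\ge\tfrac78ut-3B_u-2(ut/8+3B_u)=\tfrac58ut-9B_u .$$
In the round in which it is dropped, $X_t\ge X_{t-1}-1$. The first claim follows because $2v\le u\le1\le B_u$. $\square$

The investment runs, one after another,
$$N_u=\Big\lceil\frac{4JLu}{sg}\Big\rceil\le\frac{8JLu}{sg}$$
trials at each level $u\ge sg/(4J)$. It quits when all of them have been dropped. At most $n$ pilots are started, so all of them satisfy (2) with probability at least $1-\delta/2$. Summing Lemma 1 over the trials gives, at all times,
$$X_t\ge vt-11\sum_uN_uB_u\ge vt-88J^2L\,sC/g .$$

Now suppose $\Delta\ge g$. Then $\mathbb EG\ge sg/2$. Pointwise, $G\le2v+\sum_u u\,\mathbf 1\{G\ge u\}$, where the sum is over all levels. Since $2v\le sg/4$, some level satisfies
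$$u\,\mathbb P(G\ge u)\ge\frac{sg}{4J}.$$
This level is at least $sg/(4J)$, so it is used. Think of all seeds as drawn in advance. With probability at least $1-e^{-L}\ge1-\delta/2$, one of the $N_u$ seeds at this level has $G\ge u$. That trial, if reached, is never dropped, so the investment does not quit.

Thus $\tau_\delta(v,g)\le1+88J^2LsC/(gv)$. Using $s/v\le s_0/\epsilon+8/g$ and $\tau_\delta\le n$, we get
$$g\,\tau_\delta(v,g)\le1+88J^2L\frac{s_0C}\epsilon+\min\Big\{gn,\frac{704J^2LC}{g}\Big\}.$$
The minimum is at most $27J\sqrt{CnL}$. $\blacksquare$

In the remaining proofs, $L$ is a large enough universal multiple of the logarithm of $2n/(\epsilon\delta)$ times the size parameters. Concentration statements then hold for all $t\le n$ at the confidence levels required by Thms. 1 and 2.

### A.3 Proof of Theorem 3

We use Theorem 3 of Abbasi-Yadkori, Pál, and Szepesvári (2011) in the following form. Suppose that the features and the parameter lie in $[-1,1]^m$, the means lie in $[-1,1]$, and the noise is 1-subgaussian. Then, with high probability, LinUCB has regret $O(mL\sqrt t)$ for all $t\le n$.

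This applies to the advantages on any compact set of actions that contains $b$ and has affine dimension $m$. It suffices to express the vectors $a-b$ in a barycentric spanner (Awerbuch and Kleinberg 2008). In particular, $R^{\rm free}=O(dL\sqrt n)$.

Let $s_0=1/(\gamma d)$. Given $s\ge s_0$, put $k=\min\{d,\lceil\gamma sd\rceil\}$, so that $k+1\le3\gamma sd$. The pilot draws the subspace $E$, taking $E=\mathbb R^d$ if $k=d$, and runs LinUCB on $\mathcal A\cap E$. Let $G$ be the largest advantage in $\mathcal A\cap E$, and take $\widehat X_t=Y_t$ and $\rho=1$.

Then $\mathbb EG\ge s\Delta$, and both deviations in (2) are $O(\gamma sdL\sqrt t)$. So the class is divisible with $\zeta=0$ and $C$ a constant multiple of $\gamma^2d^2L^2$. Since $s_0C=O(\gamma dL^2)$, Thms. 1 and 2 give the regret bound. It remains to bound $\gamma$.

**Lemma 2.** *Let $\mathcal A$ be the unit ball of a norm $\|\cdot\|$, and let $b\in\mathcal A$ and $\lambda\in(0,1]$. Let $\Pi$ be the projection onto a uniformly random set $I$ of $k$ coordinates. Suppose that for all $k$ and all $a\in\mathcal A$, the point $z=b+\lambda\Pi(a-b)$ satisfies $\mathbb E\|z\|\le1$ and $\|z\|\le3$. Then $(\mathcal A,b)$ is $(3/\lambda)$-sliceable.*

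*Proof.* Take $E=\operatorname{span}(\{b\}\cup\{e_i:i\in I\})$. Let $a$ be optimal for $\theta$, let $w=\langle\theta,b\rangle$, and let $G\ge0$ be the largest advantage in $\mathcal A\cap E$. The maximum of $\langle\theta,\cdot\rangle$ on $\mathcal A\cap E$ is $w+G\ge0$. Since $z\in E$, homogeneity gives $\langle\theta,z\rangle\le(w+G)\|z\|$. Hence
$$w+\frac{\lambda k}{d}\Delta=\mathbb E\langle\theta,z\rangle\le\mathbb E\big[(w+G)\|z\|\big]\le w+3\,\mathbb EG .$$
For $w\ge0$, the last step uses both assumptions on $z$. For $w<0$, it follows from $(w+G)\|z\|\le3(w+G)\le w+3G$. $\square$

For an $\ell_p$ ball, take $\lambda=1$ and write $q=k/d$. Each coordinate of $z$ comes from $a$ or from $b$, so $\|z\|_p\le2$. For $p<\infty$,
$$\mathbb E\|z\|_p^p=q\|a\|_p^p+(1-q)\|b\|_p^p\le1,$$
and Jensen's inequality gives $\mathbb E\|z\|_p\le1$. For $p=\infty$, we always have $\|z\|_\infty\le1$.

In the second case, take $\lambda=1/\kappa$, $f=\frac12\|\cdot\|^2$ and $h=a-b$. Smoothness and then strong convexity give
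$$\mathbb Ef(z)\le f(b)+\lambda q\big(\langle\nabla f(b),h\rangle+\tfrac12\|h\|_2^2\big)\le f(b)+\lambda q\big(f(a)-f(b)\big)\le\tfrac12 .$$
So $\mathbb E\|z\|\le1$. Moreover $\|\cdot\|_2\le\|\cdot\|\le\sqrt\kappa\|\cdot\|_2$, which gives $\|z\|\le1+2\lambda\sqrt\kappa\le3$. $\blacksquare$

### A.4 Proof of Theorem 4 and Corollary 1

Suppose the contexts are partitioned into $S\le n$ cells, on each of which the mean of every arm varies by at most $\zeta/2$. We prove
$$R^\star_\epsilon=\widetilde O\big(\sqrt{SKn}+n\zeta+K/\epsilon\big).\tag{3}$$
For the finite class, take $\zeta=0$; the case $S>n$ is trivial. For the Hölder class, use $m^D$ equal cubes, as in Rigollet and Zeevi (2010), with $m=\lfloor(n/K)^{1/(2\beta+D)}\rfloor$ and $\zeta=2m^{-\beta}$.

**Splitting heavy cells.** Play the baseline for $S$ rounds, at regret at most $S\le\sqrt{Sn}$. Let $n_i$ count the visits to cell $i$. From then on, give each context in cell $i$ an independent uniform label in $\{0,\dots,n_i\}$. This creates $2S$ *subcells*.

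If cell $i$ has probability $p_i\ge8L/S$, Chernoff's bound gives $n_i\ge Sp_i/2$ except with probability $e^{-L}$. So, with high probability, every subcell has probability at most $8L/S$. We condition on the counts and apply Thms. 1 and 2 to the class of labelled models with this property.

**The pilot.** Let $s_0=1/(2S)$. At scale $s$, choose $k=\lceil2sS\rceil\le4sS$ subcells uniformly at random. Their total probability is at most $\rho=\min\{1,32Ls\}$. Outside them, play the baseline. In each chosen subcell, run a separate UCB on the observations $r_t-\mu_b(c_t)$, with "follow the baseline" as an extra arm. Let $\widehat X_t$ be the sum of these observations.

Let $\bar x(j,a)$ be the mean advantage of arm $a$ conditional on subcell $j$, and let $\bar\Delta_j=\max_a\bar x(j,a)\in[0,1]$. Define
$$G=\sum_{j\text{ chosen}}\mathbb P(j)\,\bar\Delta_j\le\rho .$$
An arm that is optimal at one point of a cell is $\zeta$-optimal on the whole cell. Hence $\mathbb EG\ge s(\Delta-\zeta)$.

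Let $N_t$ count the visits to chosen subcells. With high probability $N_t=O(\rho t+L)$, and the following bounds hold, with sums taken over those visits.

- By Bernstein's inequality, $|\sum\bar\Delta_{j_i}-tG|=O(\sqrt{\rho tL}+L)$.
- Each subcell is a stochastic bandit with $O(1)$-subgaussian noise, on which UCB has regret $O(\sqrt{KLN})$ after $N$ pulls (Auer, Cesa-Bianchi, and Fischer 2002; Abbasi-Yadkori, Pál, and Szepesvári 2011). By Cauchy–Schwarz, $0\le\sum(\bar\Delta_{j_i}-\bar x(j_i,a_i))=O(\sqrt{kKLN_t})$.
- By Azuma's inequality along the visits, both $X_t$ and $\widehat X_t$ are within $O(\sqrt{LN_t})$ of $\sum\bar x(j_i,a_i)$.

Since $sSK\ge1/2$, both deviations in (2) are therefore
$$O\big(\sqrt{kKL(\rho t+L)}\big)=O\big(sL\sqrt{SKt}+sSKL\big).$$
Let $C$ be a large constant multiple of $SKL^2$. As $s^2C/\rho\ge sC/(32L)$, both (2) and $\rho\le s^2C$ hold. Moreover $s_0C=O(KL^2)$.

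At $s=1$ all subcells are chosen, so $G\ge\Delta-\zeta$. This pilot has regret at most $n\zeta+O(\sqrt{Cn}+C)$, and also at most $n$. Hence $R^{\rm free}=O(n\zeta+\sqrt{Cn})$, and (3) follows. $\blacksquare$

**Proof of Corollary 1.** Following the baseline at every step except $h$ defines a contextual bandit. Its context is the state at step $h$, and its reward is the return from that step on. Let $\Delta_h$ be its gap.

By the performance difference lemma (Kakade and Langford 2002), $\Delta$ is the expected sum of the one-step advantages $Q^b_h-V^b_h$ along a trajectory of an optimal policy. Bound each term by its nonnegative maximum over actions and change to the baseline's state distribution. This gives $\Delta\le\Lambda\sum_h\Delta_h$.

Put $\gamma=\Lambda H$ and $s_0=1/(2\gamma S)$. Split the cells of all $H$ bandits using the same $S$ baseline episodes.

For $s\le1/\gamma$, draw $h$ uniformly and run the pilot above at scale $\gamma s$. Then $\mathbb EG\ge s\Delta$. The advantage of an episode's policy is the conditional expectation of the contextual advantage. The latter lies in $[-1,1]$ and is nonzero with probability at most $\rho$. By Freedman's (1975) inequality, the two cumulative advantages differ by $O(\sqrt{\rho tL}+L)$, a term already present above.

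For $s>1/\gamma$, use the algorithm of Zhang et al. (2023, Thm. 1) with doubling. In our normalization, its regret is $\widetilde O(\sqrt{HSKt})$ for all $t\le n$ with high probability. Take $G=\Delta$, $\rho=1$ and $\widehat X_t=Y_t$. This algorithm also bounds $R^{\rm free}$.

The class is thus divisible with $C=\widetilde O(\gamma^2HSK)$ and $s_0C=\widetilde O(\gamma HK)$. Thms. 1 and 2 complete the proof. $\blacksquare$

### A.5 Proof of Theorem 5

All instances have standard Gaussian noise. Rescale the $\ell_p$ ball so that $b=\mathbf 1$ and
$$[-1,1]^d\subseteq\mathcal A\subseteq\{a:\|a\|_2^2\le d\}.$$

**The unconstrained terms.** These follow from standard hypercube arguments, which we give because the baseline mean is known. In each case we find a prior under which $R(n)\le2n\eta$ always and $\mathbb ER(n)\ge n\eta/8$. Then $R(n)\ge n\eta/16$ with probability at least $1/32>\delta$.

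*Linear class.* Let $x^\sigma(a)=\frac\eta d\langle\sigma,a-\mathbf 1\rangle$, with $\sigma$ uniform on $\{\pm1\}^d$ and $\eta=\frac14\min\{1,d/\sqrt n\}$. If a fraction $f$ of the signs of $a$ disagree with $\sigma$, its regret is at least $\eta(1-\sqrt{1-f})\ge\eta f/2$.

Since $\|a-\mathbf 1\|_2^2\le4d$, the KL divergence caused by flipping $\sigma_i$, averaged over $i$, is at most $8n\eta^2/d^2\le1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. Hence $\mathbb Ef\ge1/4$ in every round.

*Finite class.* Take uniform contexts and $\eta\le\frac12\min\{1,\sqrt{SK/n}\}$. Give every non-baseline arm advantage $-\eta$. Then, independently in each context and with probability $1/2$, raise one uniformly chosen non-baseline arm to $+\eta$.

Fix a context and the parameters of all the others. The KL divergence from "no arm raised" to "arm $j$ raised", averaged over $j$, is at most $2\eta^2n/(SK)\le1/2$. The average total variation distance is again at most $1/2$. Leaving the baseline costs $\eta$ in the first case, and playing it costs $\eta$ in the second. So the expected regret per round is at least $\eta/4$. We take the largest allowed $\eta$.

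*Hölder class.* Apply the finite construction to the centers of $m^D$ equal cubes, with $m=\lceil(n/K)^{1/(2\beta+D)}\rceil$ and $\eta=\frac14(K/n)^{\beta/(2\beta+D)}$. Since $2\eta\le m^{-\beta}$, the means extend to Hölder functions on $[0,1]^D$.

**The price.** Let $q=d$ in the linear case and $q=K$ otherwise. For each $g\le1/12$ we construct a null model, with advantages $-\ell(a)\le0$, and a random alternative, with advantages $x(a)$, such that
$$\mathbb E\big(x(a)+\ell(a)\big)^2\le\frac{8g\,\ell(a)}q,\qquad x(a)\le\sqrt{8g\,\ell(a)},\qquad\mathbb P(\Delta\ge g)\ge\tfrac12 .\tag{4}$$

For the contextual classes we use context-independent instances, as in Wu et al. (2016). All non-baseline arms have $\ell(a)=g$, and the alternative raises one uniformly chosen such arm to advantage $g$.

For the linear class, write $h=\mathbf 1-a$ and set
$$\ell(a)=\frac gd\sum_ih_i,\qquad x(a)=-\ell(a)+\frac{2g}d\langle\sigma,h\rangle ,$$
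with $\sigma$ uniform on $\{\pm1\}^d$. Then $|x|\le6g\le1/2$. The inequality $\|a\|_2^2\le d$ gives $\|h\|_2^2\le2\sum_ih_i=2d\,\ell(a)/g$, which implies the first two conditions in (4). The action $a=-\sigma$ has advantage $\frac{2g}{d}\#\{i:\sigma_i=1\}$, which implies the third.

Let $m\ge n/2$ be the last checkpoint, and set $g=\min\{1/12,\ q/(32\epsilon m)\}$. If $g<32\epsilon$, then $\epsilon>1/384$ or $q/\epsilon<32\sqrt{qm}$. Either way $\min\{n,q/\epsilon\}=O(\sqrt{qn})$, and the unconstrained term suffices. So assume $g\ge32\epsilon$.

Let $\mathcal E=\{\sum_{t\le m}\ell(a_t)\le\epsilon m\}$. Under the null, the constraint gives $\mathbb P(\mathcal E)\ge1-\delta$. Stop the interaction after round $m$, or just before observing the reward of an action that would violate $\mathcal E$. The stopped history determines $\mathcal E$.

By (4), the KL divergence of this history from the null to the alternative averages at most $4g\epsilon m/q\le1/8$. The average total variation distance is then at most $1/4$. So under the random alternative, $\mathcal E$ and $\Delta\ge g$ hold together with probability at least $1/4-\delta>\delta$.

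On this event, (4) and Cauchy–Schwarz give $X_m\le m\sqrt{8g\epsilon}\le mg/2$. Hence $R(n)\ge mg/2=\Omega(\min\{n,q/\epsilon\})$. $\blacksquare$

### A.6 Proof of Theorem 6

**Lower bound.** Since $R^\star_{\epsilon,1}$ is nondecreasing in $n$, we may assume $n\le d^2/\epsilon$. Let $g=2^{-13}$ and $\epsilon\le g/8$. For $\sigma$ uniform on $\{\pm1\}^d$, take Gaussian noise and
$$x^\sigma(z,w)=g\big(\langle\sigma,w\rangle/\sqrt d-z/2\big).$$
Then $\Delta=g/2$ and $x^\sigma(z,w)\le gz/2$.

Put $Q=\max\{1,4\epsilon n/g\}\le n/2$. Stop when $\sum_tz_t$ first reaches $Q$, or at round $n$. Let $\bar w$ be the sum of the $w_t$ up to that time, and let $U=\langle\sigma,\bar w\rangle/\sqrt d$. For the stopped history, each of $|U|$, $\|\bar w\|_2$ and $\sum_t\|w_t\|_2^2$ is at most $2Q$.

Suppose that, on every model, (1) and $R(n)\le gn/4$ hold with probability at least $1-\delta$. On this event $X_n\ge gn/4$, so $\sum_{t\le n}z_t\ge n/2\ge Q$. The constraint at the stopping time then gives $g(U-Q/2)\ge-\epsilon n\ge-gQ/4$. Therefore
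$$\mathbb EU\ge(1-\delta)Q/4-2\delta Q\ge Q/8 .\tag{5}$$

Let $k_i$ be the KL divergence between the stopped histories caused by flipping $\sigma_i$, averaged over $\sigma$. Then $\sum_ik_i\le4g^2Q/d$. Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dP'})^2\le{\rm KL}(P,P')$ give, for any $f$,
$$(\mathbb E_Pf-\mathbb E_{P'}f)^2\le2\big(\mathbb E_Pf^2+\mathbb E_{P'}f^2\big)\,{\rm KL}(P,P').$$
Applying this to $f=\bar w_i$ and averaging over $\sigma$ yields $\mathbb E[\sigma_i\bar w_i]\le(k_i\,\mathbb E\bar w_i^2)^{1/2}$. Summing over $i$ and using $g^2Q\le4gd^2$, we obtain
$$\mathbb EU\le4gQ^{3/2}/d\le8Q\sqrt g<Q/8 ,$$
which contradicts (5).

**Upper bound.** Every model has the form $x(z,w)=\langle\theta,w\rangle-hz$, with $\|\theta\|_2\le1$ and $\Delta=(\|\theta\|_2-h)_+$.

**Lemma 3.** *For $\xi\in(0,1)$, the gap $\Delta$ can be estimated within $\xi$, with high probability, in $O(dL\log(2/\xi)/\xi^2)$ rounds, provided these rounds fit within the horizon.*

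*Proof.* Playing $(1,0)$ for $O(L/\xi^2)$ rounds estimates $h$ within $\xi/2$.

For each $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge\xi$, draw $\Theta(Lr^2/\xi^2)$ independent uniform sign vectors $\sigma$. For each of them, play the two actions $(1,\pm\sigma/\sqrt d)$ a total of $O(d/r^2)$ times. From the reward differences, form two conditionally independent unbiased estimates of $\langle\theta,\sigma\rangle$ with $r$-subgaussian errors.

The product of the two estimates has mean $\|\theta\|_2^2$ and subexponential norm $O(\|\theta\|_2^2+r^2)$. Let $M_r$ be the average of these products. With a large enough constant in the number of sign vectors, Bernstein's inequality shows that $y=\|\theta\|_2$ satisfies
$$|M_r-y^2|\le\frac{\xi}{16r}(y^2+r^2)\qquad\text{for all }r .$$
Estimate $\|\theta\|_2$ by any $y\in[0,1]$ satisfying these inequalities.

Let $y>y'$ be two solutions. If $y>\xi$, the value $r\in[y,2y)$ gives $y^2-y'^2\le\xi r/4\le\xi y/2$, so $y-y'\le\xi/2$. If $y\le\xi$, then $y-y'\le\xi$. The resulting estimate of $\Delta$ is within $3\xi/2$, and rescaling $\xi$ completes the proof. $\square$

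Let $R_0=\widetilde O(d\sqrt n)$ be the regret bound of LinUCB. If $R_0\le\epsilon n$, LinUCB already satisfies $X_n\ge-\epsilon n$.

Otherwise, spend at most $\epsilon n/2$ rounds to obtain an estimate $\widehat\Delta$ with accuracy $\xi=\widetilde O(\sqrt{d/(\epsilon n)})$. No samples are needed if $\xi\ge1$. Both the loss relative to the baseline and the regret in these rounds are at most $\epsilon n/2\le R_0$. Then proceed as follows.

- If $\widehat\Delta-\xi\ge2R_0/n$, run LinUCB. Its cumulative advantage over the remaining rounds is at least $n\Delta/2-R_0\ge0$, and its regret is at most $R_0$.
- Otherwise, play the baseline. Its regret is at most $n\Delta\le2n\xi+2R_0$.

In both cases $X_n\ge-\epsilon n$, and the total regret is $O(R_0+n\xi)=\widetilde O(d\sqrt n+\sqrt{dn/\epsilon})$. $\blacksquare$
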